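\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PD}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Scalable and Provably Accurate Nearest Neighbor Search in Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchies, covariance descriptors and diffusion tensors are commonly represented as points of nonpositively curved spaces, such as Poincar\'e balls and positive definite matrices with the affine-invariant metric. These spaces can be far from Euclidean, and the guarantees known for Euclidean nearest neighbor search do not carry over to them. Here we show that on every Hadamard manifold and for every $c>\sqrt2$, a $c$-approximate nearest neighbor among $n$ points can be found with $n^{\rho+\varepsilon}$ manifold operations and $n^{1+\rho+\varepsilon}$ stored points, where $\rho=1/(c^2-1)$. These bounds depend on neither the dimension nor the curvature. The data structure adds up random linear classifiers in tangent spaces, and it learns a new reference point for each classifier. Two lower bounds for positive definite matrices complement this result. Under the Orthogonal Vectors Conjecture, polynomial preprocessing cannot give polynomially sublinear queries for $c=\sqrt2$. Unconditionally, no shallow search tree with succinct tests has an exponent below $1/(c^2-1)$, even for matrices of constant order.
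\end{abstract}

\section{Introduction}
Many data representations take values in a \emph{Hadamard manifold}, that is, a complete and simply connected Riemannian manifold of nonpositive curvature. Hyperbolic spaces are used for hierarchies~\cite{nickel}. The space $\PD_m$ of $m\times m$ positive definite matrices is used for diffusion tensors and image descriptors~\cite{pennec,tuzel}. A basic task for such data is $c$-approximate nearest neighbor search ($c$-ANN): store a set $P$ of $n$ points so that, given a query $q$, one quickly finds $x\in P$ with $d(q,x)\le c\min_{y\in P}d(q,y)$.

In Euclidean spaces this task is well understood. Query time $n^{\rho+o(1)}$ and space $n^{1+\rho+o(1)}$ are achievable with $\rho=1/(2c^2-1)$, and this exponent is optimal for hashing methods~\cite{ar15,ar16}. Much less is known in the presence of curvature. For hyperbolic spaces, a recent hashing scheme has $\rho\le1.59/c$, and its authors leave open the gap between the orders $1/c$ and $1/c^2$~\cite{deng}. For $\PD_m$, the methods we know of are heuristic or replace the metric by a surrogate~\cite{chaudhry,cherian}. This leads to the following instance of the general problem of identifying the geometries that permit fast search~\cite{annrw,knt}. For which approximation factors does nonpositive curvature guarantee sublinear queries, and with what exponent?

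We show that the factors are exactly those with $c>\sqrt2$, and that the exponent is $1/(c^2-1)$. The upper bound (Theorem~\ref{thm:main}) holds on every Hadamard manifold and comes with a full trade-off between time and space. On $\PD_m$ it holds in the bit model, with polynomial preprocessing. The two lower bounds concern $\PD_m$. The bound on the approximation factor (Theorem~\ref{thm:ov}) assumes the Orthogonal Vectors Conjecture and applies to all algorithms. The bound on the exponent (Theorem~\ref{thm:tree}) is unconditional and applies to a class of search trees that contains both locality sensitive hashing and our data structure.

Our starting point is the approach of Chien, Pan, Tabaghi and Milenkovic to classification in Poincar\'e balls~\cite{chien}. They learn a reference point from the data, map the data to its tangent space, rescale each tangent vector by a weight depending on its length, and then argue as in the Euclidean case. We observe that search also has a margin structure in these coordinates. At any reference point, either the data point closest to it answers the query, or the query and its nearest neighbor are seen in directions with correlation at least $1-2/c^2$. At a suitably learned reference point, an average data point has correlation almost zero with the query. One tangent space offers only this weak advantage, but the advantage accumulates if we reweight the data and learn the reference point again after each random classifier.

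Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:search} reviews the required geometry and then describes and analyzes the data structure. Section~\ref{sec:lower} contains the lower bounds. Technical proofs are given in the Appendix.

\section{Relevance and Related Work}\label{sec:related}
Table~\ref{tab:exp} places our exponent between the Euclidean one and that of hyperbolic hashing. It is smaller than $1.59/c$ for every $c>\sqrt2$, it has the order $1/c^2$, and it applies to a much larger class of spaces. Our scheme depends on the data, so it does not address the data-independent hash families studied in~\cite{deng}.

\begin{table}[t]
\centering
\scriptsize
\setlength{\tabcolsep}{4pt}
\caption{Exponents $\rho$ for query time $n^{\rho}$ and space $n^{1+\rho}$.}
\label{tab:exp}
\begin{tabular}{@{}lcccc@{}}
\toprule
Space & $\rho$ & $c=1.5$ & $c=2$ & $c=3$\\ \midrule
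Euclidean~\cite{ar15} & $1/(2c^2-1)$ & 0.286 & 0.143 & 0.059\\
Hyperbolic~\cite{deng} & $1.59/c$ & $>1$ & 0.795 & 0.530\\
Any Hadamard manifold & $1/(c^2-1)$ & 0.800 & 0.333 & 0.125\\ \bottomrule
\end{tabular}
\end{table}

Other methods for negative curvature depend exponentially on the (local) dimension~\cite{kl,kbw}, or use the explicit hyperbolic distance to call a Euclidean search routine~\cite{wu}. Hashing in tangent spaces was proposed as a heuristic in~\cite{chaudhry}. The closest general results are those of Andoni et al.~\cite{annrw} and of Kush, Nikolov and Tang~\cite{knt}, who obtain data structures from nonlinear spectral gaps and from embeddings of small average distortion. The logarithmic map at a barycenter is such an embedding, by an argument going back to Wang and Gromov~\cite{wang,gromov}. That route leads to exponents of order $1/c$, for $c$ above an unspecified constant.

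Several of our tools are borrowed. Trees of filters with separate thresholds for data and queries come from Euclidean search~\cite{bdgl,alrw,christiani}, and our trade-off is the Euclidean curve of~\cite{alrw} with $c^2$ replaced by $c^2/2$. Tilting a measure by many small random linear functions is the mechanism of Eldan's stochastic localization~\cite{eldan}. The new step is to move the reference point during the tilting. This makes every data set behave like a random one, without the clustering used in~\cite{ar15,alrw}.

As for lower bounds, Rubinstein~\cite{rubinstein} proved conditional hardness of Euclidean search for factors close to $1$. Deriving lower bounds from expansion is due to Panigrahy, Talwar and Wieder~\cite{ptw}, and limiting data dependence by description length is due to Andoni and Razenshteyn~\cite{ar16}. Our hard instances use the classical fact that the geometry of $\PD_m$ at infinity records inclusions between subspaces~\cite[Ch.~II.10]{bh}.

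\section{Search in Hadamard Manifolds}\label{sec:search}
We first recall the geometric facts that we use and fix the model of computation. We then introduce the rescaled tangent vectors on which the data structure operates.

\textbf{Hadamard manifolds.} Let $\M$ be a Hadamard manifold of dimension $D$. For each $p\in\M$, the map $\exp_p:T_p\M\to\M$ is a diffeomorphism with inverse $\log_p$, and~\cite{bh}
\begin{equation}\label{eq:log}
\|\log_p x\|=d(p,x),\qquad \|\log_p x-\log_p y\|\le d(x,y).
\end{equation}
We identify $T_p\M$ with $\R^D$ through an orthonormal basis. If the sectional curvatures are at least $-\kappa$, then the Hessian comparison theorem~\cite{petersen} and the inequality $a\coth a\le1+a$ give
\begin{equation}\label{eq:hess}
\nabla^2 d(\cdot,x)\preceq\Big(\frac1{d(\cdot,x)}+\sqrt\kappa\Big)I\quad\text{away from }x.
\end{equation}

The space $\PD_m$ has $d(X,Y)^2=\sum_i\ln^2\lambda_i(Y^{-1}X)$, and one may take $\kappa=1$. With tangent vectors written as symmetric matrices under the Frobenius norm, $\log_X Y=\ln(X^{-1/2}YX^{-1/2})$ and $\exp_X V=X^{1/2}e^VX^{1/2}$.

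\textbf{The search problem.} A randomized data structure \emph{solves} $c$-ANN if it answers each fixed query correctly with probability at least $2/3$. On a general manifold, one \emph{operation} is an evaluation of $\exp_p$ or $\log_p$, or $O(D)$ elementary operations on real numbers. Space is the number of stored points and tangent vectors.

\begin{assumption}\label{asp}
We are given $\kappa\ge0$ and $0<\delta\le\Delta$ such that the curvatures of $\M$ are at least $-\kappa$, and $\delta\le d(x,y)\le\Delta$ for all distinct $x,y\in P$.
\end{assumption}

These quantities affect only the preprocessing time. We write $\zeta=1+\sqrt\kappa\,\Delta$.

\subsection{A margin in the tangent space}
Fix $c>\sqrt2$, and let $\alpha=1-2/c^2\in(0,1)$ and $\sigma=\delta/12$. For a reference point $p$, define
\begin{equation}
u_p(x)=\frac{\log_p x}{\max\{d(p,x),\sigma\}},\qquad\text{so that }\|u_p(x)\|\le1.
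\end{equation}
In the Poincar\'e ball, the sign of $\ip{g}{u_p(x)}$ is the decision of the Poincar\'e hyperplane through $p$ with normal vector $g$~\cite{ganea,chien}. From now on, $x^\star$ denotes a nearest neighbor of the query $q$ in $P$. We call $y\in P$ \emph{good} if $d(q,y)\le c\,d(q,x^\star)$.

\begin{lemma}\label{lma:margin}
Let $x^\star\in Q\subseteq P$ and $p\in\M$, and let $y$ be a point of $Q$ closest to $p$. If $y$ is not good, then $u_p(q)$ and $u_p(x^\star)$ are unit vectors and $\ip{u_p(q)}{u_p(x^\star)}\ge\alpha$.
\end{lemma}

\textbf{Proof.} Put $r=d(q,x^\star)$, $a=d(p,q)$ and $b=d(p,x^\star)$. Since $d(p,y)\le b$, we have $cr<d(q,y)\le a+b$. Since $y\ne x^\star$, we have $\delta\le d(y,x^\star)\le2b$. Moreover $b-a\le r<(a+b)/\sqrt2$, so $a>(3-2\sqrt2)b>\sigma$. Both vectors therefore have unit length. If $\omega$ is their inner product, then~\eqref{eq:log} gives
\begin{align*}
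r^2&\ge a^2+b^2-2ab\omega\\
&=\frac{1-\omega}2(a+b)^2+\frac{1+\omega}2(a-b)^2 .
\end{align*}
Hence $1-\omega\le2r^2/(a+b)^2\le2/c^2$. \hfill$\blacksquare$

Given a probability vector $w$ on $Q$, we call $p$ \emph{$\eta$-balanced} if
\begin{equation}\label{eq:bal}
\Big\|\sum_{x\in Q}w(x)\,u_p(x)\Big\|\le\eta .
\end{equation}
At such a point, the weighted average of $\ip{u_p(q)}{u_p(x)}$ is at most $\eta$ for every query. Section~\ref{sec:ref} shows how to find one.

\subsection{Tangent space filters}
Algorithm~\ref{alg:filter} builds a random score $f:\M\to\R$ from $J$ linear classifiers. Each classifier is placed at a point that is balanced for weights favoring the data with high scores so far. A data point $x$ \emph{passes} the filter if $f(x)\ge s$, and a query $q$ passes if $f(q)\ge t$. The data points closest to the reference points are stored as \emph{anchors}.

\begin{algorithm2e}
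\caption{Tangent space filter}\label{alg:filter}
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\Input{Nonempty $Q\subseteq P$, threshold $s$, length $J$.}
$f_0\leftarrow0$.\;
\For{$j=1,\ldots,J$}{
Let $w_j(x)\propto e^{sf_{j-1}(x)}$ for $x\in Q$.\;
Find a $(1/J)$-balanced point $p_j$ for $w_j$.\;
Let $y_j$ be a point of $Q$ closest to $p_j$.\;
Draw $g_j$ uniformly from $\{\pm1\}^D$.\;
$f_j(\cdot)\leftarrow f_{j-1}(\cdot)+J^{-1/2}\ip{g_j}{u_{p_j}(\cdot)}$.\;
}
\Output{$f=f_J$, stored as $(p_j,g_j)_{j\le J}$, and the anchors $y_1,\ldots,y_J$.}
\end{algorithm2e}

\subsection{The search tree}
The data structure is a tree of depth $K=\lceil2\ln n/s^2\rceil$ whose root holds $P$. A node of depth less than $K$ that holds a nonempty set $Q$ draws $B$ independent filters for $Q$. It has one child per filter, which holds the points of $Q$ that pass this filter.

A query starts at the root. At an internal node, it examines the anchors of all $B$ filters and enters every child whose filter it passes. At depth $K$, it examines all points held by the node. It returns the closest point examined. No search radius has to be guessed, since Lemma~\ref{lma:margin} holds at all scales.

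\begin{theorem}\label{thm:main}
Let $c>\sqrt2$ and $\varepsilon>0$, and let $\rho_q,\rho_u\ge0$ satisfy
\begin{equation}\label{eq:trade}
\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\sqrt{1-\alpha^2},\qquad\alpha=1-2/c^2 .
\end{equation}
There are constants $s,t,J,B$ such that, under Assumption~\ref{asp}, the tree solves $c$-ANN with expected query cost $O(n^{\rho_q+\varepsilon})$, expected space $O(n^{1+\rho_u+\varepsilon})$ and expected preprocessing cost $O(n^{1+\rho_u+\varepsilon}\zeta\ln(2\Delta/\delta))$. All constants depend only on $c,\varepsilon,\rho_q,\rho_u$.

For data and queries in $\PD_m$ with $L$-bit rational entries, the same exponents hold in the bit model, with factors $\mathrm{poly}(m,L)$.
\end{theorem}

In particular, one may take
\[
\rho_q=\rho_u=\frac{1-\alpha}{1+\alpha}=\frac1{c^2-1}.
\]
One may also take $\rho_u=0$ and $\rho_q=4(c^2-1)/c^4<1$. Thus nearly linear space already gives sublinear queries for every $c>\sqrt2$.

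The proof rests on the following lemma, which is established in the Appendix. Let $Z=(Z_1,Z_2)$ be a pair of standard Gaussians with correlation $\alpha$, and put
\[
G=\tfrac12\Pr[Z_1\ge s+1,\ Z_2\ge t+1].
\]

\begin{lemma}\label{lma:filter}
Let $s,t>0$, and let $J$ be sufficiently large in terms of $s,t,\alpha$. For every nonempty $Q\subseteq P$ and every query $q$, Algorithm~\ref{alg:filter} has the following properties.
\begin{enumerate}
\item[(a)] $\Pr[f(x)\ge a]\le e^{-a^2/2}$ for all $x\in\M$ and $a>0$.
\item[(b)] $\sum_{x\in Q}\Pr[f(x)\ge s,\,f(q)\ge t]\le|Q|\,e^{1-(s^2+t^2)/2}$.
\item[(c)] If $x^\star\in Q$, then with probability at least $G$, either some anchor is good or both $x^\star$ and $q$ pass.
\end{enumerate}
\end{lemma}

Part (b) is the bound that one would have if all data directions were orthogonal to the query. It holds here for an arbitrary data set.

\textbf{Proof of Theorem~\ref{thm:main}.} Let
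\[
\beta=\min\Big\{\frac1\alpha,\ \alpha+\sqrt{\rho_u(1-\alpha^2)}\Big\},\quad
I=\frac{1+\beta^2-2\alpha\beta}{1-\alpha^2}.
\]
The choice of $\beta$ and~\eqref{eq:trade} give
\begin{equation}\label{eq:I}
I-1=\frac{(\beta-\alpha)^2}{1-\alpha^2}\le\rho_u,\quad
I-\beta^2=\frac{(1-\alpha\beta)^2}{1-\alpha^2}\le\rho_q .
\end{equation}
Put $t=\beta s$. Integrating the density of $Z$ over the square $[s+1,s+2]\times[t+1,t+2]$ shows that $\ln(1/G)\le Is^2/2+O(s)$ as $s\to\infty$. We can therefore fix $s$ so large that $B=\lceil2/G\rceil$ satisfies
\begin{equation}\label{eq:B}
eB\le e^{(I+\varepsilon)s^2/2}.
\end{equation}
We then fix $J$ as in Lemma~\ref{lma:filter}. Note that $n\le e^{Ks^2/2}=O(n)$.

\emph{Correctness.} We claim that a query entering a node that holds $x^\star$ examines a good point in its subtree with probability at least $2/3$. This is clear at depth $K$. At a smaller depth, part (c) and induction show that each filter, together with the subtree below it, succeeds with probability at least $2G/3$. These $B$ events are independent, so all of them fail with probability at most $e^{-2GB/3}\le e^{-4/3}<1/3$.

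\emph{Space and preprocessing.} By part (a), \eqref{eq:I} and~\eqref{eq:B}, the expected total size of the sets at depth $h$ is at most
\[
n\big(Be^{-s^2/2}\big)^h\le n\,e^{h(\rho_u+\varepsilon)s^2/2}.
\]
The sum over $h\le K$ is $O(n^{1+\rho_u+\varepsilon})$. Each nonempty node stores $O(BJ)=O(1)$ further items. By Lemma~\ref{lma:ref} below, a node holding $Q$ builds its filters with $O(|Q|\zeta\ln(2\Delta/\delta))$ operations.

\emph{Query cost.} By part (a), the expected number of nodes entered at depth $h$ is at most
\[
\big(Be^{-t^2/2}\big)^h\le e^{h(\rho_q+\varepsilon)s^2/2}.
\]
The sum over $h\le K$ is $O(n^{\rho_q+\varepsilon})$, and an internal node costs $O(1)$ operations. Applying part (b) at each level, the expected number of points examined at depth $K$ is at most
\[
n\big(eBe^{-(s^2+t^2)/2}\big)^K\le\big(eBe^{-t^2/2}\big)^K=O(n^{\rho_q+\varepsilon}).
\]
The statement on bit complexity is verified in the Appendix. \hfill$\blacksquare$

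\subsection{Learning a reference point}\label{sec:ref}
It remains to find balanced points. They are approximate stationary points of a smoothed weighted median objective. A fixed step size would give a bound polynomial in $\Delta/\delta$, so we adapt the step to a quantile of the distances to the data.

Start at any $p\in Q$, and let $v=\sum_xw(x)u_p(x)$. While $\|v\|>\eta$, let $h$ be the least number with $h\ge\sigma$ such that the closed ball of radius $h$ around $p$ has weight at least $\eta/8$. Update
\begin{equation}\label{eq:step}
p\leftarrow\exp_p\Big(\frac{\eta h}{12\zeta}\,\frac v{\|v\|}\Big)
\end{equation}
and recompute $v$. With linear-time weighted selection, an update takes $O(|Q|)$ operations.

\begin{lemma}\label{lma:ref}
For $0<\eta\le1$, the rule~\eqref{eq:step} reaches an $\eta$-balanced point after $O(\zeta\eta^{-3}\ln(2\Delta/\delta))$ updates. Every iterate is within distance $3\Delta$ of every point of $Q$.
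\end{lemma}

\section{Lower Bounds}\label{sec:lower}
Both lower bounds encode inclusions between subspaces as distances in $\PD_m$. Let $1\le k<l$, $m=k+l$ and $R>0$. For subspaces $U,V\subset\R^m$ of dimensions $k$ and $l$, with orthogonal projections $\Pi_U$ and $\Pi_V$, define
\[
X_U=e^{R(\Pi_U-\frac kmI)},\qquad Y_V=e^{R(\Pi_V-\frac lmI)} .
\]
Let $\gamma(U,V)$ be the least Euclidean distance from a unit vector of $U$ to $V$, and put $r_0=R\sqrt{2k(l-k)/m}$.

\begin{lemma}\label{lma:dist}
If $U\subset V$, then $d(X_U,Y_V)=r_0$. If $\gamma=\gamma(U,V)>0$, then
\begin{equation}\label{eq:far}
d(X_U,Y_V)\ge r_0\sqrt{\frac{2l}{l-k}}\Big(1-\frac{2\ln(1/\gamma)}R\Big).
\end{equation}
\end{lemma}

\textbf{Proof.} If $U\subset V$, the two matrices commute. The difference of their logarithms has the eigenvalue $R(l-k)/m$ with multiplicity $2k$ and the eigenvalue $-2Rk/m$ with multiplicity $l-k$. The squares sum to $r_0^2$.

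For the second claim, let $\lambda=\frac{2l}m(R-2\ln(1/\gamma))$, which we may assume to be positive. The matrix $X_U^{1/2}$ acts on $U$ as the scalar $e^{Rl/2m}$. The matrix $Y_V^{-1/2}$ acts on $V^\perp$ as the same scalar and preserves $V$. Hence $\|Y_V^{-1/2}X_U^{1/2}u\|\ge\gamma e^{Rl/m}\|u\|$ for $u\in U$. Since $m<2l$, the logarithms of the $k$ largest eigenvalues of $Y_V^{-1}X_U$ are at least $\lambda$. The determinant is $1$, so the other $l$ logarithms sum to at most $-k\lambda$. Thus $d(X_U,Y_V)^2\ge k\lambda^2+k^2\lambda^2/l=km\lambda^2/l$, which is~\eqref{eq:far}. \hfill$\blacksquare$

For $k=1$ and $l=2$, the lemma reduces the detection of incidences between points and lines to $c$-ANN in $\PD_3$, for any $c<2$. This is Hopcroft's problem, for which the best known running time is $O(n^{4/3})$~\cite{chan}. Building our tree and answering $n$ queries has the same exponent, $1+1/(c^2-1)=4/3$, at $c=2$.

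\subsection{The approximation factor}
The Orthogonal Vectors Conjecture states that for every $\varepsilon>0$ there is a constant $C$ with the following property. No randomized algorithm decides in time $O(N^{2-\varepsilon})$ whether two sets of $N$ vectors in $\{0,1\}^m$, $m=\lceil C\ln N\rceil$, contain an orthogonal pair with one vector from each set. The conjecture follows from the randomized Strong Exponential Time Hypothesis~\cite{williams}.

\begin{theorem}\label{thm:ov}
Assume the Orthogonal Vectors Conjecture, and let $A\ge1$ and $0<\varepsilon<1$. No data structure solves $\sqrt2$-ANN in $\PD_m$, for all $m$ and $L$-bit entries, with preprocessing time $n^A\,\mathrm{poly}(m,L)$ and query time $n^{1-\varepsilon}\,\mathrm{poly}(m,L)$.
\end{theorem}

\textbf{Proof.} We may assume that $m\ge3$ and that all vectors are nonzero. Take $k=1$, $l=m-1$ and $R=4m\ln m$. Map a vector $a$ of the first set to $X_U$ with $U=\R a$, and a vector $b$ of the second set to $Y_V$ with $V=b^\perp$. Since $e^{R/m}=m^4$, these matrices are rational, with $L=O(m\ln m)$.

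Orthogonal pairs are at distance $r_0$. For any other pair, $\gamma=\ip ab/(\|a\|\|b\|)\ge1/m$, and~\eqref{eq:far} gives
\[
\frac{d(X_U,Y_V)^2}{r_0^2}\ge\frac{2(m-1)}{m-2}\Big(1-\frac1{2m}\Big)^2>\frac{2(m-1)^2}{m(m-2)}>2 .
\]
So a correct answer to the query $b$ is orthogonal to $b$ whenever some stored vector is.

Split the first set into blocks of size $n=\lceil N^{1/A}\rceil$, build a data structure for each block, query each with all vectors of the second set, and check the answers. For every fixed $C$, this takes time $O(N^{2-1/A}+N^{2-\varepsilon/A})$ up to polylogarithmic factors, which contradicts the conjecture. \hfill$\blacksquare$

\subsection{The exponent}
A \emph{tree scheme} first fixes a finite family $\mathcal F$ of sets of queries, called tests. The family may depend on $n$ and on the random seed, but not on the data. Given at most $n$ data points, the scheme builds a binary tree, with no limit on computation. Each node carries a test from $\mathcal F$, and each leaf carries at most one data point. A query \emph{visits} a node if it belongs to all tests on the path from the root to that node. It succeeds if it visits a leaf carrying a $c$-approximate nearest neighbor.

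Let $S$ bound the expected number of nodes, and let $T$ bound the expected number of visited nodes, for every data set and query. The scheme is \emph{succinct} if its depth and $\ln|\mathcal F|$ are $n^{o(1)}$. Some restriction on the tests is necessary, since unions of Voronoi cells would permit binary search.

Locality sensitive hashing~\cite{im} with $n^{o(1)}$-bit hash values is succinct, as one sees by storing each table as a trie. Our data structure is succinct for fixed $m$ and $L=O(\ln n)$. Indeed, a filter is then described by $\mathrm{polylog}(n)$ bits, and lists of children, anchors or points can be replaced by balanced binary trees with trivial tests.

\begin{theorem}\label{thm:tree}
Fix $1\le k<l$, $m=k+l$ and $1\le c<\sqrt{2l/(l-k)}$. There is a constant $C_0$ such that every succinct tree scheme solving $c$-ANN in $\PD_m$ for $(C_0\ln n)$-bit entries satisfies
\[
S^{k/l}\,T\ge n^{1-o(1)} .
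\]
Consequently, for every $c>\sqrt2$ and $\rho<1/(c^2-1)$, there is a constant $m$ for which no succinct scheme has $S=O(n^{1+\rho})$ and $T=O(n^\rho)$.
\end{theorem}

The proof uses an expansion property of the inclusion relation, which is proved in the Appendix. Let $\mu$ and $\nu$ be the uniform probability measures on the subspaces of dimensions $k$ and $l$.

\begin{lemma}\label{lma:radon}
Let $\theta=l/m$, and let $U\subset V$ be a uniformly random nested pair. There is a constant $C=C(m)$ such that for all measurable sets $\mathcal A$ and $\mathcal B$,
\[
\Pr[U\in\mathcal A,\ V\in\mathcal B]\le C\mu(\mathcal A)^\theta\nu(\mathcal B)^\theta .
\]
\end{lemma}

\textbf{Proof of Theorem~\ref{thm:tree}.}
\emph{The instance.} Draw $U_1,\ldots,U_n$ independently from $\mu$, a uniform index $i^\star$, and a uniform $V\supset U_{i^\star}$. The data are the matrices $X_{U_i}$, and the query is $Y_V$.

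For $i\ne i^\star$, the subspaces $U_i$ and $V$ are independent. Write $U_i$ as the range of a Gaussian $m\times k$ matrix $H$, and let $H'$ be its $k\times k$ component in $V^\perp$. Then $\gamma(U_i,V)\ge s_{\min}(H')/\|H\|$. Since $\Pr[s_{\min}(H')<\tau]=O(\tau)$ and $\Pr[\|H\|>1/\tau]=O(\tau)$, we have $\gamma(U_i,V)\ge n^{-4}$ except with probability $O(n^{-2})$.

Let $R$ be a large constant multiple of $\ln n$. All eigenvalues lie in $[e^{-R},e^R]$, so rounding the entries to $O(\ln n)$ bits moves each matrix by distance at most $1$. By Lemma~\ref{lma:dist}, with probability $1-O(1/n)$ the index $i^\star$ is the only correct answer in the rounded instance. We regard each leaf as carrying at most one index.

\emph{Exceptional indices.} Fix the seed. The subspaces $V$ whose query visits a node $v$ form a set $\mathcal B_v$, determined by the tests on its path. By succinctness, there is an integer $\Lambda=n^{o(1)}$ with $\Lambda\to\infty$ such that the tree has at most $\Lambda$ levels and all sets $\mathcal B_v$ belong to a data-independent family of size at most $e^\Lambda$. For $\mathcal B$ in this family, let
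\[
\mathcal A_{\mathcal B}=\big\{U:\Pr[V\in\mathcal B\mid U]>Cn^{1-\theta}\nu(\mathcal B)^\theta\big\}.
\]
Lemma~\ref{lma:radon}, applied to $\mathcal A_{\mathcal B}$ and $\mathcal B$, gives $\mu(\mathcal A_{\mathcal B})\le1/n$. Call $i$ \emph{exceptional} for $\mathcal B$ if $U_i\in\mathcal A_{\mathcal B}$. The probability that some $\mathcal B$ has at least $\Lambda$ exceptional indices is at most $e^\Lambda\binom n\Lambda n^{-\Lambda}\le e^\Lambda/\Lambda!=o(1)$. Fix data for which this does not happen. This fixes the tree.

\emph{Counting successes.} If the query visits a leaf carrying $i^\star$, call the leftmost such leaf the \emph{witness}. Let $\pi(v,i)$ be the probability that $i^\star=i$ and that there is a witness in the subtree of $v$. Put $\pi(v)=\sum_i\pi(v,i)$. Then
\begin{equation}\label{eq:pi}
\sum_v\pi(v)\le\Lambda,\qquad\pi(v,i)\le\frac1n\Pr[V\in\mathcal B_v\mid U=U_i].
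\end{equation}
Call $i$ \emph{heavy} at $v$ if $\pi(v,i)>\pi(v)/\Lambda^3$. Each node has at most $\Lambda^3$ heavy indices. Let $I_v$ consist of the indices that are heavy at a child of $v$ but not at $v$, so that $|I_v|\le2\Lambda^3$.

The index $i^\star$ is almost surely heavy at the witness. Hence it is either heavy at the root, or it belongs to $I_v$ for an ancestor $v$ of the witness. The probability that a witness exists is therefore at most
\[
\frac{\Lambda^3}n+\sum_v\sum_{i\in I_v}\pi(v,i).
\]
By~\eqref{eq:pi}, the terms in which $i$ is exceptional for $\mathcal B_v$ contribute at most $\sum_v\Lambda\,\pi(v)/\Lambda^3\le1/\Lambda$. The remaining terms contribute at most $2C\Lambda^3n^{-\theta}\sum_v\nu(\mathcal B_v)^\theta$.

Now average over the data and the seed. The sum $\sum_v\nu(\mathcal B_v)$ is the expected number of nodes visited by an independent query drawn from $\nu$, so its expectation is at most $T$. H\"older's inequality gives $\E\sum_v\nu(\mathcal B_v)^\theta\le S^{1-\theta}T^\theta$. We conclude that
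\[
2/3-o(1)\le2C\Lambda^3n^{-\theta}S^{1-\theta}T^\theta .
\]
Since $(1-\theta)/\theta=k/l$, the first claim follows.

The condition on $c$ is equivalent to $k/l>\alpha$. For $S=O(n^{1+\rho})$ and $T=O(n^\rho)$, the first claim gives $\rho\ge(1-k/l)/(1+k/l)$. This tends to $1/(c^2-1)$ as $k/l$ decreases to $\alpha$. \hfill$\blacksquare$

\section{Conclusion}
Linear classifiers at learned reference points give sublinear nearest neighbor search on all Hadamard manifolds for every $c>\sqrt2$. For positive definite matrices, this range of $c$ is optimal under the Orthogonal Vectors Conjecture, and the exponent $1/(c^2-1)$ is optimal among succinct tree schemes. We have not shown that the rest of the trade-off is optimal. Theorem~\ref{thm:tree} yields $\rho_q+\alpha\rho_u\ge1-\alpha$, which is the tangent to the curve~\eqref{eq:trade} at $\rho_q=\rho_u$, and the region between the line and the curve remains open.

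\newpage
\onecolumn
\appendix

\section*{Proof of Lemma~\ref{lma:filter}}
Let $\E_j$ denote expectation conditioned on $g_1,\ldots,g_{j-1}$. These vectors determine $w_j$, $p_j$ and $y_j$. For every vector $z$ that they determine,
\begin{equation}\label{eq:subg}
\E_j\,e^{\ip{g_j}z}=\prod_i\cosh z_i\le e^{\|z\|^2/2}.
\end{equation}

\emph{Part (a).} Applying~\eqref{eq:subg} $J$ times gives $\E e^{af(x)}\le e^{a^2/2}$. Markov's inequality gives the claim.

\emph{Part (b).} Let $\Phi_j=\sum_{x\in Q}\exp(sf_j(x)+tf_j(q))$ and $\lambda=st/J$. Take $J\ge st+(st)^2$, so that $\lambda\le1$. The terms of $\Phi_{j-1}$ are proportional to $w_j(x)$, whatever the query is. Writing $u=u_{p_j}$, we obtain from~\eqref{eq:subg} that
\begin{align*}
\E_j\Phi_j&\le\Phi_{j-1}\sum_xw_j(x)\exp\Big(\frac{\|su(x)+tu(q)\|^2}{2J}\Big)
\le\Phi_{j-1}\,e^{(s^2+t^2)/2J}\sum_xw_j(x)\,e^{\lambda\ip{u(x)}{u(q)}}\\
&\le\Phi_{j-1}\,e^{(s^2+t^2)/2J}\Big(1+\frac\lambda J+\lambda^2\Big).
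\end{align*}
The last step uses $e^z\le1+z+z^2$ for $|z|\le1$, together with the balance condition~\eqref{eq:bal}. Since $J(\lambda/J+\lambda^2)\le1$, it follows that $\E\Phi_J\le|Q|\,e^{1+(s^2+t^2)/2}$. If $x$ and $q$ both pass, then $x$ contributes at least $e^{s^2+t^2}$ to $\Phi_J$. This proves (b).

\emph{Part (c).} We use Lindeberg's replacement argument. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0\le j\le J$, let
\[
\Psi_j(a,b)=\E\Big[\chi\big(a-s+\sqrt{1-j/J}\,Z_1\big)\,\chi\big(b-t+\sqrt{1-j/J}\,Z_2\big)\Big].
\]
These functions take values in $[0,1]$, their derivatives of order at most three are bounded by an absolute constant, and $\partial_a\partial_b\Psi_j\ge0$. They also satisfy $\Psi_{j-1}(z)=\E\,\Psi_j(z+Z/\sqrt J)$.

Define $M_j=1$ if one of $y_1,\ldots,y_j$ is good, and $M_j=\Psi_j(f_j(x^\star),f_j(q))$ otherwise. Then $M_0\ge2G$, and $M_J$ is at most the indicator of the event in (c).

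Condition on $g_1,\ldots,g_{j-1}$. If one of $y_1,\ldots,y_j$ is good, then $M_j=1\ge M_{j-1}$. Otherwise Lemma~\ref{lma:margin} applies at $p_j$. The vector
\[
\xi=\big(\ip{g_j}{u_{p_j}(x^\star)},\ip{g_j}{u_{p_j}(q)}\big)
\]
then has mean zero, unit variances and covariance $\omega\ge\alpha$, and its coordinates have fourth moments at most $3$. Expand $\Psi_j$ to second order at $z=(f_{j-1}(x^\star),f_{j-1}(q))$. The only term on which $\xi$ and $Z$ differ in expectation is the mixed one, so
\[
\E_jM_j-M_{j-1}=\E_j\Psi_j\Big(z+\frac\xi{\sqrt J}\Big)-\E\,\Psi_j\Big(z+\frac Z{\sqrt J}\Big)
\ge\frac{\omega-\alpha}J\,\partial_a\partial_b\Psi_j(z)-\frac{C_1}{J^{3/2}}\ge-\frac{C_1}{J^{3/2}}
\]
for an absolute constant $C_1$. Summing over $j$ gives $\E M_J\ge2G-C_1/\sqrt J$, which is at least $G$ when $J\ge(C_1/G)^2$. \hfill$\blacksquare$

\section*{Proof of Lemma~\ref{lma:ref}}
Let $\varphi(a)=a^2/(2\sigma)$ for $a\le\sigma$ and $\varphi(a)=a-\sigma/2$ for $a\ge\sigma$. Put $F(p)=\sum_xw(x)\varphi(d(p,x))$. The gradient of $\varphi(d(\cdot,x))$ at $p$ is $-u_p(x)$. Hence $F$ is $1$-Lipschitz and has gradient $-v$. Along a unit speed geodesic, the derivative of $\varphi(d(\cdot,x))$ lies in $[-1,1]$ and is locally Lipschitz. By~\eqref{eq:hess}, the second derivative is almost everywhere at most
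\begin{equation}\label{eq:second}
\frac1{\max\{d(\cdot,x),\sigma\}}+\sqrt\kappa .
\end{equation}

\emph{Progress of one update.} Initially $F(p)\le\Delta$. As long as this holds, some point of $Q$ is within $\Delta+\sigma/2$ of $p$. Therefore all points of $Q$ are within $3\Delta$ of $p$, and $\sigma\le h\le3\Delta$.

Consider a step, whose length is $\ell=\eta h/(12\zeta)\le h/2$. The derivative of $F$ along it starts below $-\eta$. By the minimality of $h$, the points with $\max\{d(p,x),\sigma\}<h$ have total weight less than $\eta/8$. They raise the derivative by at most $\eta/4$. For every other point, $\max\{d(\cdot,x),\sigma\}\ge h/2$ throughout the step, so~\eqref{eq:second} is at most $2/h+\sqrt\kappa\le3\zeta/h$. These points raise the derivative by at most $3\zeta\ell/h=\eta/4$. The derivative thus stays below $-\eta/2$, and the update decreases $F$ by at least $\eta^2h/(24\zeta)$. In particular, the inequality $F(p)\le\Delta$ persists.

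\emph{Number of updates.} Fix $H>0$, and suppose that $N_H$ updates have $h\in[H,2H)$. Each of them decreases $F$ by at least $\eta^2H/(24\zeta)$. Fix $x\in Q$. An update of this kind with $d(p,x)\le h$ starts at a value $F(p)$ within $2H$ of $F(x)$. Since $F$ never increases, there are at most $1+96\zeta/\eta^2$ such updates. We average this bound over $x$ with the weights $w$. In each update the ball of radius $h$ has weight at least $\eta/8$, so
\[
N_H\,\frac\eta8\le1+\frac{96\zeta}{\eta^2}.
\]
The range $[\sigma,3\Delta]$ is covered by $O(\ln(2\Delta/\delta))$ intervals $[H,2H)$, which completes the proof. \hfill$\blacksquare$

\section*{Proof of Lemma~\ref{lma:radon}}
We adapt the interpolation argument of Oberlin and Stein for the Radon transform~\cite{os}, which corresponds to $k=1$.

\emph{Coordinates.} Put $j=l-k$ and write $\R^m=\R^k\oplus\R^j\oplus\R^k$. Consider the charts
\[
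U=\{(a,Xa,Za):a\in\R^k\},\qquad V=\{(a,b,Wa+Yb):a\in\R^k,\ b\in\R^j\},
\]
where $X\in\R^{j\times k}$, $Y\in\R^{k\times j}$ and $Z,W\in\R^{k\times k}$. We have $U\subset V$ if and only if $Z=W+YX$. Thus $(X,Y,W)$ are coordinates on the compact manifold of nested pairs. Finitely many rotated copies of a bounded part of this chart cover that manifold. On bounded parts of the charts, the three uniform measures are comparable to Lebesgue measure. It therefore suffices to prove, for indicator functions $f$ and $g$ of bounded sets, that
\begin{equation}\label{eq:bilinear}
\int f(X,W+YX)\,g(Y,W)\,dX\,dY\,dW\le C\,\|f\|_{m/l}\,\|g\|_{m/l}.
\end{equation}

\emph{Powers of the determinant.} We use the following classical functional equation~\cite{gelbart,rubin}. For $\operatorname{Re}z>k-1$, define on $\R^{k\times k}$ the function
\[
\mathcal R_z(Z)=c(z)\,|\det Z|^{z-k},\qquad c(z)=\frac{\pi^{kz/2}}{\prod_{i=0}^{k-1}\Gamma\big(\frac{z-i}2\big)} .
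\]
It extends to an entire family of tempered distributions. Under the Fourier transform with kernel $e^{-2\pi i\operatorname{tr}(\Xi^TZ)}$, one has $\widehat{\mathcal R_z}=\mathcal R_{k-z}$. In particular, $\mathcal R_0=c(k)\delta_0$ with $c(k)>0$. The continuation is obtained by integrating by parts with Cayley's identity for $\det(\partial)$. Together with Stirling's formula, this shows that the pairing of $\mathcal R_z$ with a Schwartz function is at most $e^{O(1+|\operatorname{Im}z|)}$ times a fixed Schwartz seminorm in each vertical strip.

\emph{Interpolation.} Let $\psi_\tau$ be the centered Gaussian probability density of variance $\tau$ on $\R^{k\times k}$. For bounded $f$ of bounded support, define
\[
T_zf(Y,W)=\int(\mathcal R_z*\psi_\tau)(W+YX-Z)\,f(X,Z)\,dX\,dZ .
\]
By the growth bound above, this is an analytic family of admissible growth on the strip $-j/2\le\operatorname{Re}z\le k$.

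If $\operatorname{Re}z=k$, the kernel is bounded by $|c(z)|$, so $\|T_zf\|_\infty\le|c(z)|\,\|f\|_1$.

If $\operatorname{Re}z=-j/2$, the Fourier transform of $T_zf$ in the variable $W$ equals
\[
c(k-z)\,|\det\Xi|^{-z}\,\widehat{\psi_\tau}(\Xi)\,\widehat f(-Y^T\Xi,\Xi),
\]
where $\widehat f$ is the transform in both variables. For invertible $\Xi$, the map $Y\mapsto-Y^T\Xi$ has Jacobian $|\det\Xi|^j$. This is exactly the squared modulus of $|\det\Xi|^{-z}$. Since $|\widehat{\psi_\tau}|\le1$, Plancherel's theorem gives $\|T_zf\|_2\le|c(k-z)|\,\|f\|_2$.

Both bounds are independent of $\tau$ and grow at most exponentially in $|\operatorname{Im}z|$. We have $0=(1-\vartheta)k-\vartheta j/2$ for $\vartheta=2k/m$, and $1-\vartheta/2=l/m$. Stein's interpolation theorem~\cite{stein} therefore gives $\|T_0f\|_{m/k}\le C\|f\|_{m/l}$, uniformly in $\tau$. We pair this inequality with $g$ and let $\tau\to0$. The convolution of $f$ with $\psi_\tau$ in the variable $Z$ converges to $f$ in $L^1$, and $g$ is bounded with bounded support. This yields~\eqref{eq:bilinear}. \hfill$\blacksquare$

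\section*{Finite precision for positive definite matrices}
We verify the last statement of Theorem~\ref{thm:main}. Here $\mathrm{poly}$ denotes a polynomial in $m$ and $L$. A positive definite matrix with $L$-bit rational entries has eigenvalues between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. We may thus take $\Delta=\mathrm{poly}$ and $\delta=2^{-\mathrm{poly}}$ for all pairs of distinct such matrices, including queries. In particular, $\zeta\ln(2\Delta/\delta)=\mathrm{poly}$, and $d(q,x^\star)$ is either zero or at least $\delta$. By Lemma~\ref{lma:ref}, the reference points obey eigenvalue bounds of the same form. All required matrix square roots, logarithms and exponentials can therefore be computed to accuracy $\tau$ in time polynomial in $m$, $L$ and $\ln(1/\tau)$. We take $\tau=2^{-\mathrm{poly}}$ sufficiently small and make three changes.

First, we round each iterate of~\eqref{eq:step}, and we compute $v$ and $h$ from approximate weights, directions and distances. Each update of the exact rule gains at least $\eta^2\sigma/(24\zeta)$, and $h\ge\sigma$. Errors much smaller than this gain change only the constants in the proof of Lemma~\ref{lma:ref}. The resulting point has $\mathrm{poly}$ bits and is $(2/J)$-balanced.

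Second, we view tangent vectors as elements of $\R^{m\times m}$ and draw $g_j$ from $\{\pm1\}^{m\times m}$. We take $J$ to be a perfect square, and we replace $u_p(x)$ in the scores by a deterministic rational approximation of norm at most $1$ and error at most $1/J$. The scores are then computed exactly, and $s$ and $t$ may be taken rational at an arbitrarily small cost in the exponents. Part (a) of Lemma~\ref{lma:filter} is unchanged. In part (b), the term $\lambda/J$ becomes $3\lambda/J$. In part (c), the second moments of $\xi$ change by $O(1/J)$, which adds $O(J^{-2})$ to the error of each step. A larger constant $J$ absorbs both effects.

Third, we choose the anchors and the final answer using distances that are accurate to within $\tau$. The proof of Lemma~\ref{lma:margin} then has $\delta\le2b+2\tau$ and $cr<a+b+2\tau$. If $r=0$, the two directions coincide and have unit length. If $r\ge\delta$, the lemma holds with $c-2\tau/\delta$ in place of $c$ in the definition of $\alpha$. The final comparison increases the approximation factor by at most $2\tau/\delta$, and it is exact when $r=0$. We therefore run the construction with a factor slightly smaller than $c$. The exponents in~\eqref{eq:I} are continuous in $\alpha$, so this change is absorbed in $\varepsilon$. \hfill$\blacksquare$

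\end{document}
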